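# Which Transformations Preserve VC Classes? A Chain Rule for Transformation-Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a class $\mathcal H$ under a collection of data transformations $\mathcal T$ are stated in terms of the VC dimension of the composition $\mathcal H\circ\mathcal T$. This paper asks which collections $\mathcal T$ keep this dimension small for every VC class $\mathcal H$. We show that it suffices to test $\mathcal T$ against one frozen classifier at a time. If $\kappa(\mathcal T)$ is the largest VC dimension of $u\circ\mathcal T$ over single classifiers $u$, then $\mathrm{vc}(\mathcal H\circ\mathcal T)\le 6\,\mathrm{vc}(\mathcal H)+12\,\kappa(\mathcal T)$. This needs no finiteness or smoothness assumption, and it determines the worst case over $\mathcal H$ up to absolute constants for every $\mathcal T$. We obtain matching sample complexity bounds for proper learning, and we determine $\kappa$ up to constants for all groups. We then allow transformations to make $q$ adaptive queries to the predictor, as black-box attacks do. In this setting the worst-case VC dimension is $q\,(\mathrm{vc}(\mathcal H)+\kappa(\mathcal T))$ up to logarithmic factors.

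## 1 Introduction

Montasser, Shao, and Abbe (2024) model distribution shift by a collection $\mathcal T$ of maps applied to a source distribution $\mathcal D$. Write $\mathrm{err}(h,T(\mathcal D))=\Pr_{(x,y)\sim\mathcal D}[h(T(x))\ne y]$. Their goal is to learn a predictor $\hat h$ with

$$\sup_{T\in\mathcal T}\mathrm{err}(\hat h,T(\mathcal D))\le\inf_{h\in\mathcal H}\sup_{T\in\mathcal T}\mathrm{err}(h,T(\mathcal D))+\varepsilon. \tag{1}$$

They prove that minimizing the empirical worst-case error achieves (1) with probability $1-\delta$ from $O((\mathrm{vc}(\mathcal H\circ\mathcal T)+\log(1/\delta))/\varepsilon^2)$ examples, where $\mathcal H\circ\mathcal T=\{h\circ T:h\in\mathcal H,\ T\in\mathcal T\}$. They also show that $\mathrm{vc}(\mathcal H\circ\mathcal T)=O(\mathrm{vc}(\mathcal H)+\log|\mathcal T|)$, and that it can be arbitrarily large when $\mathrm{vc}(\mathcal H)=1$.

The transformations usually come with the application, while the hypothesis class is chosen later and may change. One would therefore like a measure of capacity that depends on $\mathcal T$ alone and replaces $\log|\mathcal T|$, as $\mathrm{vc}(\mathcal H)$ replaces $\log|\mathcal H|$.

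> Which collections $\mathcal T$ turn every VC class into a VC class, and how much do they add to its dimension?

Counting the behaviors of $\mathcal T$ on a sample does not answer this. The constant maps on an infinite domain have infinitely many behaviors on one point, yet they are harmless. The usual multiclass dimensions do not answer it either. The translations of $\mathbb Z$ have Natarajan and graph dimension one, yet the translates of a single classifier can shatter arbitrarily large sets.

**Our Contributions.** Let $\mathcal Y=\{\pm1\}$, let $\mathcal T$ be a nonempty collection of maps $\mathcal X\to\mathcal Z$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal Z}$. The setting above is $\mathcal Z=\mathcal X$. We call an arbitrary function $u:\mathcal Z\to\mathcal Y$ a *probe*, and define the *probe dimension* of $\mathcal T$ by

$$\kappa(\mathcal T):=\sup_{u:\mathcal Z\to\mathcal Y}\mathrm{vc}(u\circ\mathcal T).$$

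A bound that holds for all VC classes must be at least $\kappa(\mathcal T)$, because $\{u\}$ has VC dimension zero. We show that this is the only obstruction.

1. In Section 2 (Theorem 2.1), we prove that $\mathrm{vc}(\mathcal H\circ\mathcal T)\le6\,\mathrm{vc}(\mathcal H)+12\,\kappa(\mathcal T)$. It follows that $\mathcal T$ preserves all VC classes exactly when $u\circ\mathcal T$ is a VC class for each single $u$.
2. In Section 2.1 (Proposition 2.4 and Theorem 2.5), we describe the structure of collections with finite $\kappa$, and give a formula for groups. For every finite group, the term $\log|\mathcal T|$ is optimal up to a factor $O(\log\log|\mathcal T|)$.
3. In Section 3 (Theorem 3.1), we show that proper learning of Objective (1) takes $\Theta((d+\kappa(\mathcal T)+\log(1/\delta))/\varepsilon^2)$ examples, in the worst case over classes of VC dimension $d$ and subcollections of $\mathcal T$.
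4. In Section 4 (Theorems 4.1 and 4.2), we consider transformations that make $q$ adaptive queries to the predictor. A different argument, combining sample compression with a sunflower-type decomposition, shows that the worst-case VC dimension is $\tilde\Theta(q(d+\kappa))$.

**Practical Implications.** In min-max training, both the predictor and the transformation are fitted to the sample. Our results allow the two to be analyzed separately. If a search over $\mathcal T$ cannot overfit against any frozen classifier, then a joint search with any VC class cannot overfit either, and the two sample requirements add up to constants. For attacks that query the model, the further cost is nearly linear in the number of queries.

**Notation.** Logarithms are base 2, and $H_2$ is the binary entropy. Products of $\mathcal Y$-valued functions are pointwise. We write $\mathcal F|_P$ for the restrictions of a class $\mathcal F$ to a finite set $P$. The Sauer–Shelah–Perles lemma (Sauer, 1972) states that if $\mathrm{vc}(\mathcal F)\le d$ and $|P|=n$, then $|\mathcal F|_P|\le\Phi_d(n):=\sum_{i\le d}\binom ni$. We use the bounds $\Phi_d(n)\le(n+1)^d$ and, for $d\le n/2$, $\Phi_d(n)\le2^{nH_2(d/n)}$. Sample complexity upper bounds assume the usual measurability conditions.

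## 2 Bounding the Composed VC Dimension

We begin with the main result for ordinary transformations.

**Theorem 2.1.** *For any collection $\mathcal T$ and any integer $d\ge0$, let $d'=\min\{d,\ \sup_{T\in\mathcal T}|T(\mathcal X)|\}$. Then*

$$\max\{d',\kappa(\mathcal T)\}\ \le\ \sup_{\mathcal H:\ \mathrm{vc}(\mathcal H)\le d}\mathrm{vc}(\mathcal H\circ\mathcal T)\ \le\ 6d'+12\,\kappa(\mathcal T).$$

Note that $d'=d$ as soon as one transformation takes $d$ distinct values. The difficulty in the upper bound is that $\mathcal T$ may send a small sample to a huge set of points, on which $\mathcal H$ has many behaviors. The next lemma only counts the behaviors of $\mathcal H$ under one transformation.

**Lemma 2.2.** *For a finite set $P\subseteq\mathcal X$, let $M=\max_{T\in\mathcal T}|(\mathcal H\circ T)|_P|$ and $N=\max_{u:\mathcal Z\to\mathcal Y}|(u\circ\mathcal T)|_P|$. Then*

$$|(\mathcal H\circ\mathcal T)|_P|\le MN^2.$$

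*Proof.* All compositions below are restricted to $P$. Let $V=(\mathcal H\circ\mathcal T)|_P$, and for each $v\in V$ fix a representation $v=h_v\circ T_v$. Draw $v$ and $w$ independently and uniformly from $V$. Independently, draw a probe $u$ with independent uniform signs on the finite set $Z=\bigcup_{v'\in V}T_{v'}(P)$. We estimate

$$p=\Pr[u\circ T_v=u\circ T_w]$$

in two ways.

First fix $u$. The two sides are then i.i.d. and take at most $N$ values. By Cauchy–Schwarz, $p\ge1/N$.

Next fix $v$ and $w$. On $Z$, the product $uh_v$ has the same distribution as $u$. Hence $p=\Pr[(uh_v)\circ T_v=(uh_v)\circ T_w]$. Since $h_v\circ T_v=v$, this last event says that

$$v=(u\circ T_v)\cdot(u\circ T_w)\cdot(h_v\circ T_w).$$

Now condition on $u$ and $w$. The first factor takes at most $N$ values, the second is fixed, and the third takes at most $M$ values. The event therefore confines $v$ to a fixed set of size at most $MN$, so $p\le MN/|V|$. The two estimates give $|V|\le MN^2$. ∎

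*Proof of Theorem 2.1.* For the lower bound, the classes $\mathcal H=\{u\}$ give $\kappa=\kappa(\mathcal T)$. To get $d'$, take $d'$ distinct values of one $T\in\mathcal T$, and let $\mathcal H$ consist of all functions that equal $+1$ outside them.

For the upper bound, note that $\mathrm{vc}(\mathcal H\circ T)\le d'$ for each $T$. Suppose $\mathcal H\circ\mathcal T$ shatters $n>6(d'+2\kappa)$ points. Lemma 2.2 gives $2^n\le\Phi_{d'}(n)\Phi_\kappa(n)^2$. By concavity of $H_2$,

$$1\le H_2\Big(\frac{d'}n\Big)+2H_2\Big(\frac\kappa n\Big)\le3H_2\Big(\frac{d'+2\kappa}{3n}\Big)\le3H_2\Big(\frac1{18}\Big)<0.93,$$

a contradiction. ∎

The probes cannot be restricted to $\mathcal H$. This follows from a version of the construction in Theorem 2.2 of Montasser et al. (2024).

**Example 1.** Let $\mathcal X=[n]$ and $\mathcal Z=\mathcal Y^n\times[n]$. For $v\in\mathcal Y^n$, let $T_v(i)=(v,i)$. Let $h_v(w,i)$ equal $v_i$ if $w=v$ and $+1$ otherwise. Then $\mathrm{vc}(\mathcal H)\le1$, and $\mathrm{vc}(h\circ\mathcal T)\le1$ for every $h\in\mathcal H$. However, $\mathcal H\circ\mathcal T$ shatters $\mathcal X$.

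On the other hand, random probes are enough. This also gives the qualitative answer to our question.

**Corollary 2.3.**

*(a) Let $\mathcal Z$ be countable, and let $u$ have independent uniform signs. If $\Pr[\mathrm{vc}(u\circ\mathcal T)\le k]>1/2$, then $\kappa(\mathcal T)\le10k$.*

*(b) For any $\mathcal T$, the following are equivalent: (i) $\kappa(\mathcal T)<\infty$; (ii) $\mathcal H\circ\mathcal T$ is a VC class for every VC class $\mathcal H$; (iii) $u\circ\mathcal T$ is a VC class for every probe $u$.*

*Proof.* (a) The event is closed in the product topology, so it is measurable. Fix a probe $h$. Since $u$ and $uh$ have the same distribution, there is a $u$ for which both $u\circ\mathcal T$ and $(uh)\circ\mathcal T$ have VC dimension at most $k$. Because $h=u\cdot(uh)$, the class $h\circ\mathcal T$ has at most $\Phi_k(n)^2$ behaviors on $n$ points. This is less than $2^n$ for $n>10k$, since $H_2(1/10)<1/2$.

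(b) Theorem 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose $\kappa(\mathcal T)=\infty$. For each $n$, choose $n$ points and $2^n$ maps witnessing $\kappa\ge n$. Restricting to all the chosen points and maps gives a collection $\mathcal T_0$ with countable range and $\kappa(\mathcal T_0)=\infty$. By (a), $\Pr[\mathrm{vc}(u\circ\mathcal T_0)\le k]\le1/2$ for every $k$. So $\mathrm{vc}(u\circ\mathcal T_0)=\infty$ with probability at least $1/2$, and (iii) fails. ∎

### 2.1 Examples and Consequences

**Finite Collections and the Hypercube.** We always have $\kappa(\mathcal T)\le\log|\mathcal T|$. If $\mathcal Z=\{0,1\}^p$ and $\mathcal T_i$ is the class of $i$th output bits, then counting behaviors bit by bit gives $\kappa(\mathcal T)=O(\log(2p)\sum_i\mathrm{vc}(\mathcal T_i))$. Theorem 2.1 thus contains both bounds of Montasser et al. (2024) that apply to arbitrary $\mathcal H$.

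**Sequences of Transformations.** The quantity $M$ enters Lemma 2.2 with exponent one, so the lemma can be iterated without exponential loss. Consider collections $\mathcal T^{(1)},\dots,\mathcal T^{(L)}$ with probe dimensions $\kappa_1,\dots,\kappa_L$, and let $d=\mathrm{vc}(\mathcal H)$. The full composition has at most $\Phi_d(n)\prod_j\Phi_{\kappa_j}(n)^2$ behaviors on $n$ points. Put $\sigma=d+2\sum_j\kappa_j$. If $n\ge2\sigma>0$ points are shattered, the concavity argument above gives $n/\sigma\le\log(e(2L+1)n/\sigma)$. Hence, for arbitrary intermediate spaces,

$$\mathrm{vc}\big(\mathcal H\circ\mathcal T^{(1)}\circ\cdots\circ\mathcal T^{(L)}\big)=O\Big(\Big(d+\sum_j\kappa_j\Big)\log(2L)\Big).$$

**Injective Transformations.** On any sample, a collection of finite probe dimension consists of a few templates, modified using a few values. For injective maps this property is a characterization.

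**Proposition 2.4.** *Let $\kappa(\mathcal T)<\infty$, let $P$ be a set of $n$ points, and let $N=(n+1)^{\kappa(\mathcal T)}$. There is a set $\mathcal T_0\subseteq\mathcal T$ of fewer than $2N$ maps with the following property. For each $T\in\mathcal T$ there is a $T_0\in\mathcal T_0$ such that $T$ takes at most $2\log(2N)$ values on $\{x\in P:T(x)\ne T_0(x)\}$.*

*Consequently, a collection of injective maps preserves all VC classes if and only if there is a constant $c$ such that, on every set of $n\ge2$ points, it is covered by $n^c$ Hamming balls of radius $c\log n$.*

**Groups.** Let $G$ be a group of permutations of $\mathcal X$, and let $G_A$ be the subgroup that fixes every point of $A$. Call a finite set $P$ *mobile* if $[G:G_A]\ge2^{|A|}$ for all $A\subseteq P$. Let $\mu(G)$ be the largest size of a mobile set.

**Theorem 2.5.** *If $G$ is infinite, then $\kappa(G)=\infty$. If $G$ is finite, then $\mu(G)/30\le\kappa(G)\le\mu(G)$. Moreover, for finite $G$ with $|G|\ge4$,*

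$$\Omega\Big(\frac{\log|G|}{\log\log|G|}\Big)\le\kappa(G)\le\log|G|.$$

Both ends are attained. The symmetric group on $n$ points has $\kappa\le n$, and the group generated by $n$ disjoint transpositions has $\kappa=n$. For an infinite group, such as the rotations of the plane, any bound on $\mathrm{vc}(\mathcal H\circ G)$ must use more about $\mathcal H$ than its VC dimension. Both proofs are in Appendix A.

## 3 Tight Sample Complexity for Proper Learning

Montasser et al. (2024) construct particular pairs $(\mathcal H,\mathcal T)$ on which proper learners need $\Omega(\mathrm{vc}(\mathcal H\circ\mathcal T))$ examples. We show that every collection contains instances as hard as its probe dimension allows, with the optimal dependence on $\varepsilon$.

Let $m(\mathcal H,\mathcal T;\varepsilon,\delta)$ be the least sample size at which some learner with outputs in $\mathcal H$ achieves (1) with probability at least $1-\delta$ for all $\mathcal D$.

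**Theorem 3.1.** *Let $d\ge1$, and let $\mathcal T$ contain a map that takes at least $d$ values. For all $\varepsilon,\delta\in(0,1/64)$,*

$$\sup_{\mathrm{vc}(\mathcal H)\le d}\ \ \sup_{\emptyset\ne\mathcal T'\subseteq\mathcal T}m(\mathcal H,\mathcal T';\varepsilon,\delta)=\Theta\Big(\frac{d+\kappa(\mathcal T)+\log(1/\delta)}{\varepsilon^2}\Big),$$

*with absolute constants. In particular, the left side is infinite when $\kappa(\mathcal T)=\infty$.*

The proof is in Appendix B. It obtains the term $\kappa/\varepsilon^2$ with a class of only two predictors.

**Remark 3.2.** Subcollections are needed because Objective (1) can become easier as $\mathcal T$ grows. Let $\mathcal T$ consist of all maps on a countably infinite domain, so that $\kappa(\mathcal T)=\infty$. All nonconstant predictors have the same worst-case error, and each constant predictor does at least as well. Learning then requires at most a comparison of the two constants.

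## 4 Extension to Transformations that Query the Predictor

So far a transformation has been a map that does not depend on the predictor. A black-box attack instead evaluates the predictor at several points before choosing which point to submit.

A *$q$-query procedure* $T$ assigns to each $x\in\mathcal X$ a decision tree of depth at most $q$. Internal nodes are labeled by points of $\mathcal Z$, and leaves by elements of $\mathcal Y$. We write $T^h(x)$ for the output when the queries are answered by $h$. For a collection of procedures, define

$$\mathcal T^h=\{T^h:T\in\mathcal T\},\qquad\mathcal T^{\mathcal H}=\bigcup_{h\in\mathcal H}\mathcal T^h,\qquad\kappa(\mathcal T)=\sup_{u:\mathcal Z\to\mathcal Y}\mathrm{vc}(\mathcal T^u).$$

An ordinary transformation is a one-query procedure. A deterministic attack with $q-1$ queries is a $q$-query procedure whose last query evaluates $h$ at the submitted point. A vote over $q$ augmented copies of the input is another example.

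The proof of Lemma 2.2 relied on the identity $(uh)\circ T=(u\circ T)(h\circ T)$, which now fails. Uniform random probes are also no longer sufficient, since a procedure may give a trivial output unless all $q$ answers match a password. Nevertheless, the two dimensions still add.

**Theorem 4.1.** *Let $q,d\ge1$. For any class with $\mathrm{vc}(\mathcal H)\le d$ and any collection of $q$-query procedures with $\kappa(\mathcal T)\le k$,*

$$\mathrm{vc}(\mathcal T^{\mathcal H})=O\big(q(d+k)\log^3(2q(d+k))\big).$$

Uniform convergence over $\mathcal T^{\mathcal H}$ now gives a learning guarantee. Minimizing the empirical worst-case error brings $\sup_T\Pr[T^h(x)\ne y]$ within $\varepsilon$ of its optimum over $\mathcal H$ using $\tilde O((q(d+k)+\log(1/\delta))/\varepsilon^2)$ examples.

The factor $q$ is necessary on both terms, as we prove in Appendix C.

**Theorem 4.2.** *Let $q,d,k\ge1$ be integers.*

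*(a) There are a class with $\mathrm{vc}(\mathcal H)=d$ and a collection of $q$-query procedures with $\kappa(\mathcal T)=0$ such that $\mathrm{vc}(\mathcal T^{\mathcal H})\ge qd$.*

*(b) There are a class with $\mathrm{vc}(\mathcal H)\le1$ and a collection of nonadaptive $q$-query procedures with $\kappa(\mathcal T)\le k$ such that $\mathrm{vc}(\mathcal T^{\mathcal H})=\Omega(qk/\log^2(2q))$.*

The proof of Theorem 4.1 uses sample compression by boosting (Freund, 1995; see also Moran and Yehudayoff, 2016). A *labeled set* is a finite subset of $\mathcal Z\times\mathcal Y$. It is *realizable* if some $h\in\mathcal H$ agrees with it. For each realizable $B$, fix one such predictor and call it $\mathrm{ERM}(B)$.

**Lemma 4.3 (Compression).** *There is an absolute constant $c$ such that the following holds when $\mathrm{vc}(\mathcal H)\le d$ and $d\ge1$. Every realizable labeled set $A$ agrees with a majority vote of at most $c\log(|A|+2)$ predictors $\mathrm{ERM}(B)$, where each $B\subseteq A$ has size at most $cd$.*

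To recall why, the VC bound shows that for every distribution on $A$, one such $\mathrm{ERM}(B)$ has error at most $1/3$. The minimax theorem then gives a mixture of them that is correct on each point with probability at least $2/3$. By Hoeffding's inequality, a vote of $O(\log(|A|+2))$ draws from this mixture is correct on all of $A$ with positive probability.

*Proof of Theorem 4.1.* Suppose $\mathcal T^{\mathcal H}$ shatters $P=\{x_1,\dots,x_n\}$, with $n\ge1$. We will show that one Hamming ball of radius $n/4$ contains a $2^{-\tilde O(q(d+k))}$ fraction of $\mathcal Y^n$, which bounds $n$.

For each $v\in\mathcal Y^n$, fix $h_v\in\mathcal H$ and $T_v\in\mathcal T$ with $T_v^{h_v}|_P=v$. Let $C_{v,i}$ be the labeled set of queries and answers in the computation of $T_v^{h_v}(x_i)$. Then $|C_{v,i}|\le q$, and

$$\text{any probe }g\text{ that agrees with }C_{v,i}\text{ satisfies }T_v^g(x_i)=v_i. \tag{2}$$

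The set $C_v=\bigcup_iC_{v,i}$ is realizable and has size at most $qn$. Let $\mathcal U_v$ be the set of majority votes of at most $c\log(qn+2)$ predictors $\mathrm{ERM}(B)$ with $B\subseteq C_v$ and $|B|\le cd$. Then $|\mathcal U_v|\le2^b$ for all $v$, where $b=O(d\log^2(qn+2))$. Set

$$\ell=\lceil3(b+k\log(n+1)+3)\rceil,\qquad s=q\ell,\qquad\eta=\frac1{8s},\qquad R=64s^2.$$

Let $\xi:\mathcal Z\to\mathcal Y$ be random noise. At each of the finitely many points appearing in some $C_v$, it equals $-1$ independently with probability $\eta$. Elsewhere it equals $+1$.

**Step 1: Choosing test coordinates.** Let $I$ consist of $\ell$ independent uniform draws from $[n]$. Say that a probe $g$ *misleads* $v$ if some vector in $\mathcal T^g|_P$ agrees with $v$ on $I$ and differs from $v$ in more than $n/4$ coordinates. For fixed $g$ and $v$, the probability of this over $I$ is at most

$$(n+1)^k(3/4)^\ell\le2^{-b}/8.$$

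Hence $\mathbb E_I\sum_{u\in\mathcal U_v}\Pr_\xi[u\xi\text{ misleads }v]\le1/8$ for every $v$. By Markov's inequality and averaging over $v$, we can fix $I$ so that at least half of all $v$ satisfy

$$\Pr_\xi[u\xi\text{ misleads }v]\le\tfrac14\qquad\text{for every }u\in\mathcal U_v. \tag{3}$$

Among these vectors, choose a set $V$ of size at least $2^{n-\ell-1}$ whose members all have the same restriction to $I$.

**Step 2: Extracting the shared queries.** Let $B_v=\bigcup_{i\in I}C_{v,i}$, so $|B_v|\le s$. For a labeled set $A$, let $V_A=\{v\in V:A\subseteq B_v\}$. Choose $A$ to maximize $R^{|A|}|V_A|$. Comparing with the empty set shows that $V_A$ is nonempty, hence $|A|\le s$, and that

$$|V_A|\ge R^{-s}|V|. \tag{4}$$

Comparing with $A\cup E$ shows that, for every labeled set $E$ disjoint from $A$,

$$\Pr_{w\sim\mathrm{Unif}(V_A)}[E\subseteq B_w]\le R^{-|E|}. \tag{5}$$

We have $A\subseteq C_v$ for every $v\in V_A$. So Lemma 4.3 gives a single function $u$ that agrees with $A$ and belongs to $\mathcal U_v$ for all $v\in V_A$.

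**Step 3: Noise answers the remaining queries.** We claim that, with probability at least $3/4$, the probe $u\xi$ agrees with $B_w$ for some $w\in V_A$.

For a labeled set $E$, let $\pi(E)=\Pr_\xi[u\xi\text{ agrees with }E]$. Put $E_v=B_v\setminus A$. Every $E\subseteq E_v$ satisfies $\pi(E)\ge\eta^{|E|}$. Define

$$W=\frac1{|V_A|}\sum_{v\in V_A}\frac{\mathbf 1[u\xi\text{ agrees with }E_v]}{\pi(E_v)},$$

so that $\mathbb EW=1$.

Consider the ratio $\pi(E_v\cup E_w)/(\pi(E_v)\pi(E_w))$. It is zero if $E_v$ and $E_w$ give some point opposite labels. Otherwise, by independence of the noise, it equals $1/\pi(E_v\cap E_w)\le\eta^{-|E_v\cap E_w|}$. For independent uniform $v,w\in V_A$, inequality (5) therefore gives

$$\mathbb EW^2\le\mathbb E_{v,w}\,\eta^{-|E_v\cap E_w|}\le\mathbb E_v\sum_{E\subseteq E_v}(\eta R)^{-|E|}\le\Big(1+\frac1{8s}\Big)^s\le e^{1/8}.$$

By Cauchy–Schwarz, $\Pr[W>0]\ge e^{-1/8}\ge7/8$. Also, $u\xi$ agrees with $A$ with probability at least $1-s\eta=7/8$. Both events hold with probability at least $3/4$, which proves the claim.

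**Step 4: Counting.** When the event of Step 3 occurs, let $w$ be its first witness in some fixed order, and put $z(\xi)=T_w^{u\xi}|_P$. By (2), $z(\xi)$ agrees with $w$ on $I$. It therefore agrees on $I$ with every $v\in V_A$.

Fix $v\in V_A$. Since $u\in\mathcal U_v$, inequality (3) applies. With probability at least $3/4-1/4=1/2$, the vector $z(\xi)$ is defined and lies within distance $n/4$ of $v$. Averaging over $v$, there is an outcome $\xi$ for which the ball of radius $n/4$ around $z(\xi)$ contains half of $V_A$. By (4),

$$2^{n-\ell-2}R^{-s}\le2^{nH_2(1/4)}\le2^{5n/6}.$$

Thus $n\le6\big(\ell+2+q\ell\log(64q^2\ell^2)\big)$. With $a=q(d+k)$, the definition of $\ell$ turns this into $n=O(a\log^3(2an))$. Hence $n=O(a\log^3(2a))$. ∎

## 5 Related Work and Discussion

**VC Dimension of Compositions.** Classical bounds multiply the growth functions of the layers (Blumer et al., 1989; Alon et al., 2023). The two bounds of Montasser et al. (2024) for arbitrary $\mathcal H$ are of this kind, and they require $\mathcal T$ to have few behaviors on a sample. Their bounds for linear maps and neural networks use the specific form of $\mathcal H$, so they remain useful when $\kappa=\infty$. To our knowledge, Theorem 2.1 is the first bound that is optimal for every $\mathcal T$. Ye, Chen, and Liu (2026) study learned input transformations in front of a frozen classifier $u$, through the growth function of $u\circ\mathcal T$. Lemma 2.2 shows that, for binary classifiers, such a bound survives unfreezing if it holds for all $u$.

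**Chain Rules.** Maurer (2016) and Chu and Raginsky (2023) prove chain rules for Gaussian and Rademacher averages when the outer functions are Lipschitz. Fathollah Pour and Ashtiani (2022) control compositions by adding noise between the layers. Our outer functions are arbitrary classifiers, and noise appears only in the proofs. The substitution of $uh$ for $u$ is the random self-reduction familiar from linearity testing (Blum, Luby, and Rubinfeld, 1993).

**Multiclass Dimensions and Groups.** Testing a multiclass family through a single relabeling of its range goes back to the uniform $\Psi$-dimensions of Ben-David, Cesa-Bianchi, Haussler, and Long (1995). The probe dimension is a parameter of this type. Their comparisons between dimensions depend on the size of the range, whereas our bounds do not. Li (2026) identifies several multiclass dimensions of a permutation group with invariants of its stabilizers. For a nontrivial finite group acting on itself those dimensions equal one, while $\kappa=\Theta(\log|G|)$. For that action, the VC dimension of the translates of a random set was studied by Rodgers and Sahay (2025). Theorem 2.5 covers all actions.

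**Adaptive Queries.** Joshi et al. (2025) show that $q$ steps of autoregressive generation from a class of VC dimension $d$ give VC dimension $O(qd)$, and that this is tight. Their argument counts all points that could be queried. It applies to one fixed procedure, and Theorem 4.2(a) is the counterpart of their lower bound. In Theorem 4.1 the procedure also varies, so the set of possible queries may be infinite. The choice of $A$ in Step 2 is the standard passage to a spread family from work on sunflowers (Alweiss et al., 2021). Step 3 is an elementary form of the spread lemma; see Mossel et al. (2022) for a sharper second-moment argument.

**Remaining Questions.** The logarithmic factors in Theorems 4.1 and 4.2 do not match. The $\kappa/\varepsilon^2$ lower bound in Theorem 3.1 applies to proper learners, and we make no such claim for improper ones. We also do not know whether the exponent 2 in Lemma 2.2 is optimal.

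## A Proofs for Section 2

Fix a finite set $P$. For two maps $T,T'$, form a multigraph on $\mathcal Z$ with an edge $\{T(x),T'(x)\}$ for each $x\in P$ at which they differ. Let $r(T,T')$ be the number of edges in a spanning forest. A probe satisfies $u\circ T=u\circ T'$ on $P$ exactly when it is constant on each component. So, for independent uniform signs,

$$\Pr_u[u\circ T=u\circ T'\text{ on }P]=2^{-r(T,T')}. \tag{6}$$

*Proof of Proposition 2.4.* Suppose some $2N$ members of $\mathcal T$ have pairwise $r>\log(2N)$. Draw $T,T'$ independently and uniformly from them. By (6), the probability that $u\circ T=u\circ T'$ on $P$ is less than $\frac1{2N}+\frac1{2N}=\frac1N$. But each probe yields at most $N$ behaviors on $P$, so this probability is at least $1/N$, a contradiction.

A maximal family $\mathcal T_0$ with pairwise $r>\log(2N)$ therefore has fewer than $2N$ members. By maximality, each $T$ has $r(T,T_0)\le\log(2N)$ for some $T_0\in\mathcal T_0$. The corresponding graph has at most $2\log(2N)$ non-isolated vertices. These include every value $T(x)$ with $x\in P$ and $T(x)\ne T_0(x)$, which proves the first claim.

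If $T$ is injective, it follows that $T$ and $T_0$ differ at no more than $2\log(2N)$ points of $P$. This gives the stated cover. Conversely, such a cover allows each probe at most $n^c(n+1)^{c\log n}$ behaviors. This is less than $2^n$ for large $n$, so $\kappa(\mathcal T)<\infty$. Corollary 2.3(b) completes the proof. ∎

*Proof of Theorem 2.5.* First let $G$ be finite.

*Upper bounds.* The restrictions of elements of $G$ to a set $A$ correspond to the cosets of $G_A$. So every set shattered by some $u\circ G$ is mobile. Hence $\kappa(G)\le\mu(G)\le\log|G|$.

*Lower bound in terms of $\mu$.* Let $P$ be mobile, of size $n\ge1$. Suppose $g,g'\in G$ differ at $t$ points of $P$. Their multigraph has $t$ edges, no loops, and maximum degree at most two. Its components are paths and cycles of length at least two, so $r(g,g')\ge t/2$.

Put $\beta=2^{-1/2}$, and draw $g,g'$ independently and uniformly. They agree on a set $A$ with probability $1/[G:G_A]$. By (6),

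$$\begin{aligned}\Pr_{u,g,g'}[u\circ g=u\circ g'\text{ on }P]&\le\mathbb E\prod_{x\in P}\big(\beta+(1-\beta)\mathbf 1[gx=g'x]\big)\\&=\sum_{A\subseteq P}\frac{\beta^{n-|A|}(1-\beta)^{|A|}}{[G:G_A]}\le\Big(\frac{1+\beta}2\Big)^n\le2^{-0.22n}.\end{aligned}$$

So some probe $u$ has $|(u\circ G)|_P|\ge2^{0.22n}$. Since $H_2(1/30)<0.22$, this forces $\mathrm{vc}(u\circ G)>n/30$.

*Lower bound in terms of $|G|$.* Let $P$ be mobile, of size $n=\mu(G)$. It suffices to show that $|G|\le4^nn!$. Define the excess $\phi(A)=\log[G:G_A]-|A|$.

The product set $G_AG_B$ lies in $G_{A\cap B}$ and has size $|G_A||G_B|/|G_{A\cup B}|$. Therefore $\phi(A\cup B)+\phi(A\cap B)\le\phi(A)+\phi(B)$. Since $\phi\ge0$ on subsets of $P$, it is subadditive on them.

For each $x\notin P$, the set $P\cup\{x\}$ is not mobile. So some $A_x\subseteq P$ satisfies

$$2^{|A_x|}\le[G:G_{A_x}]\le[G:G_{A_x\cup\{x\}}]<2^{|A_x|+1}.$$

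This gives $\phi(A_x)<1$. It also gives $[G_{A_x}:G_{A_x\cup\{x\}}]<2$, so $G_{A_x}$ fixes $x$.

The set $A=\bigcup_{x\notin P}A_x$ is a union of at most $n$ of the sets $A_x$. Hence $\phi(A)\le n$ and $[G:G_A]\le4^n$. Finally, $G_A$ fixes every point outside $P$, so $|G_A|\le n!$.

*Infinite groups.* Suppose all orbits are finite. Any finitely many distinct elements of $G$ are distinguished on a finite union of orbits. Thus $G$ induces arbitrarily large finite permutation groups on such unions, and the finite case gives $\kappa(G)=\infty$.

Otherwise, let $O$ be an infinite orbit. Neumann's separation lemma (Neumann, 1976) states that for finite $A,B\subseteq O$, some $g\in G$ satisfies $gA\cap B=\emptyset$. Any $n$-point set $P\subseteq O$ therefore has $2^n$ pairwise disjoint translates. Define $u$ on each translate so as to realize a different labeling of $P$. Then $u\circ G$ shatters $P$. ∎

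## B Proof for Section 3

*Proof of Theorem 3.1.* Since $\kappa(\mathcal T')\le\kappa(\mathcal T)$, the upper bound follows from Theorem 2.1 and the guarantee of Montasser et al. (2024) stated after (1).

For the lower bound, first let $\mathcal T'$ consist of one map with at least $d$ values. This embeds ordinary agnostic learning of all labelings of $d$ points, which requires $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples (Anthony and Bartlett, 1999, Theorem 5.2). It remains to prove a bound $\Omega(k/\varepsilon^2)$ for each integer $k\le\kappa(\mathcal T)$. We may assume that $k$ exceeds an absolute constant.

Let $u\circ\mathcal T$ shatter $x_1,\dots,x_k$. For each $v\in\mathcal Y^k$, choose $T_v$ with $u(T_v(x_i))=v_i$ for all $i$. Set $\mathcal H=\{u,-u\}$ and $\gamma=5\varepsilon$. Let $\mathcal D_v$ pick $x_i$ uniformly and give it label $v_i$ with probability $(1+\gamma)/2$. Writing $\rho(v,w)=\frac1k\sum_iv_iw_i$, we have

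$$\mathrm{err}(\sigma u,T_w(\mathcal D_v))=\frac{1-\sigma\gamma\rho(v,w)}2\qquad\text{for }\sigma\in\{\pm1\}. \tag{7}$$

Fix $m\le k/(64\gamma^2)$. Draw $K=\lceil e^{k/32}\rceil$ independent uniform vectors $v^1,\dots,v^K$. Define the following distributions over samples, where $v$ is uniform on $\mathcal Y^k$:

$$Q_\sigma=\frac1K\sum_{j=1}^K\mathcal D_{\sigma v^j}^m,\qquad\bar Q=\mathbb E_v\,\mathcal D_v^m.$$

By Hoeffding's inequality, all pairs satisfy $\rho(v^j,v^l)\ge-1/2$, except with probability at most $K^2e^{-k/8}\le4e^{-k/16}$.

With respect to the uniform distribution on samples $((x_{i_t},y_t))_{t\le m}$, the density of $\mathcal D_v^m$ is $\prod_t(1+\gamma y_tv_{i_t})$. Its second moment is $(1+\gamma^2)^m$. The density of $Q_\sigma$ is an average of $K$ independent such densities, whose mean is the density of $\bar Q$. By Cauchy–Schwarz,

$$\mathbb E\|Q_\sigma-\bar Q\|_1\le\sqrt{(1+\gamma^2)^m/K}\le e^{-k/128}.$$

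For large $k$, we can therefore fix the vectors so that all correlations are at least $-1/2$ and $\mathrm{TV}(Q_{+1},Q_{-1})\le1/2$. Let $\mathcal T'=\{T_{v^1},\dots,T_{v^K}\}$.

Suppose the source distribution is $\mathcal D_{\sigma v^j}$. By (7), the worst-case error of $\sigma u$ is at most $1/2+\gamma/4$, while that of $-\sigma u$ is $1/2+\gamma/2$. The gap exceeds $\varepsilon$, so a proper learner achieves (1) only by identifying $\sigma$. When $\sigma$ and $j$ are uniform, any learner fails to do so with probability at least $(1-\mathrm{TV}(Q_{+1},Q_{-1}))/2\ge1/4>\delta$. The same holds with fewer than $m$ examples, so $\Omega(k/\varepsilon^2)$ examples are necessary. ∎

## C Proof for Section 4

*Proof of Theorem 4.2.* Identify the leaves of the complete binary tree of depth $n$ with strings $t\in\mathcal Y^n$, where $+1$ means right. The internal nodes are the prefixes $t_{<j}$. Place all nodes in their left-to-right (in-order) order. For an internal node $z$, let $h_t(z)=+1$ exactly when the leaf $t$ lies to the right of $z$. The class $\mathcal H_n=\{h_t\}$ consists of thresholds, so it has VC dimension one. It satisfies $h_t(t_{<j})=t_j$ for all $j$.

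(a) Take $d$ disjoint trees of depth $q$. Let $\mathcal H$ choose an independent threshold on each, so that $\mathrm{vc}(\mathcal H)=d$. Let $\mathcal T$ contain a single procedure, so that $\kappa(\mathcal T)=0$. On input $(a,j)\in[d]\times[q]$, the procedure walks down tree $a$ following the answers, and returns the $j$th answer. Then $\mathcal T^{\mathcal H}$ shatters all $qd$ inputs.

(b) If $q$ is bounded by a constant, use $2^k$ procedures that make no queries and shatter a domain of $k$ points. Otherwise, set $\alpha=(4\ln q)/q$ and

$$n=\Big\lfloor\frac k{2H_2(\alpha)}\Big\rfloor=\Omega\Big(\frac{qk}{\log^2q}\Big),\qquad s=\lceil\alpha n\rceil.$$

For each $i\in[n]$, let $B_i$ consist of $q$ independent uniform draws from $[n]$. The probability that some $s$-element set is disjoint from $s$ of the sets $B_i$ is at most

$$\binom ns^2\Big(1-\frac sn\Big)^{qs}\le\big((e/\alpha)^2q^{-4}\big)^s<1.$$

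Fix sets $B_i$ for which this does not happen.

Let $\mathcal X=[n]$ and $\mathcal H=\mathcal H_n$. For each leaf $t$, define a procedure $T_t$ as follows. On input $i$, it queries $t_{<j}$ for all $j\in B_i$. It returns $t_i$ if every answer equals the corresponding $t_j$, and $+1$ otherwise. Then $T_t^{h_t}=t$, so $\mathcal T^{\mathcal H}$ shatters $\mathcal X$.

Now fix any probe $u$, and let $E(t)=\{j:u(t_{<j})\ne t_j\}$. The set $E(t)$ determines $t$, one coordinate at a time. So at most $\Phi_{s-1}(n)$ leaves have $|E(t)|<s$. For every other leaf, fewer than $s$ of the sets $B_i$ avoid $E(t)$, so $T_t^u$ has fewer than $s$ negative entries. Therefore

$$|\mathcal T^u|\le2\Phi_{s-1}(n)\le2^{1+nH_2(\alpha)}\le2^{1+k/2}.$$

It follows that $\kappa(\mathcal T)\le\lfloor1+k/2\rfloor\le k$. ∎
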